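# Reversible Resolution Orders Accelerate Multiresolution Image Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ImaSk algorithm of Perelli, Schönlieb and Ehrhardt reconstructs an image by using one randomly chosen resolution per iteration. If $L^2$ is the condition number, it needs on the order of $L^2$ iterations per digit of accuracy. We ask in which order the resolutions should be visited, with the updates left unchanged. For $L_2$ regularization we determine the exact exponent of $L$ for every periodic order, apart from one borderline case. It is $2$, or $4q/(4q-1)$ for an integer $q$ attached to the order, or $1$. The value $1$ is optimal among all first-order methods. It is attained by sweeping back and forth through three or more resolutions, provided that the sweep does not turn at the full resolution. For non-smooth strongly convex regularizers we characterize the orders that improve on $L^2$, again apart from a borderline case.

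## 1. Introduction

In computed tomography and related inverse problems, an image $x\in\mathbb R^d$ is often recovered from data $b$ by solving

$$\min_x\ \tfrac12\|Kx-b\|^2+R(x). \tag{1}$$

We assume that $R$ is proper, lower semicontinuous and $\mu$-strongly convex. The number of products with $K$ and $K^T$ that a solver needs is governed by $L=\|K\|/\sqrt\mu$. The primal-dual hybrid gradient method (PDHG) [4] needs $O(L)$ per digit, which is optimal in high dimension [11].

ImaSk [13] makes these products cheaper by evaluating them on coarse grids. It draws the grid independently at each iteration and combines the results with the SAGA estimator [6]. Like SAGA for saddle-point problems [2], it needs $O(L^2)$ iterations per digit. Variance-reduced methods reach the exponent $1$ when a mechanism is added, such as an outer proximal loop [2] or an anchored extragradient step [1]. Deterministic descent-ascent can be improved by extrapolation [9, 14] or by negative step-sizes [16].

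A different option is to change only the order of the samples. The analysis of cyclic SAGA for minimization in [12] gives a worse power of the condition number than independent sampling. The bound for shuffled variance-reduced extragradient in [10] has the exponent $2$. Without variance reduction, shuffling improves sublinear rates [5], and so does following each pass by its reverse [3, 15]. There, as in Strang splitting [17], reversal cancels a leading error term. Schedules of resolutions for block-coordinate methods are compared experimentally in [7].

### 1.1. Contribution

We show that the order alone can make ImaSk optimal in $L$, and we classify the periodic orders by their exponent. For three resolutions, with $3$ the full one, the results for $L_2$ regularization read as follows.

| Order of the resolutions | Worst-case iterations per digit |
|---|---|
| independent draws | $\Theta(L^2)$ |
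| 1 2 3 3 2 1, repeated | $\Theta(L^2)$ |
| 1 2 3, repeated | $\Theta(L^{4/3})$ |
| 1 3 3 2 1 2 2 3, repeated | $\Theta(L^{8/7})$ |
| 1 3 2 2 3 1, repeated | $\Theta(L)$ |

Each lower bound holds even if the step-size is tuned to the operator. The last order has the same average cost per iteration as uniform independent draws. We know of no earlier result in which reordering the samples of a variance-reduced method yields the optimal exponent.

Two facts drive the proof. Under time reversal the SAGA memory obeys an exact reciprocity law, which removes a destabilizing term to all orders. Moreover, image sketches have the form $KS_i$, so that $K$ factors out of the remaining terms.

## 2. ImaSk with Ordered Resolutions

### 2.1. The Idea in a Nutshell

This subsection is informal. With $r$ resolutions, the SAGA estimate is the mean of the memory extrapolated $r$ steps ahead. Under uniform independent sampling the memory is on average $r$ steps old, and the two effects cancel. A more regular order keeps the memory younger, so the estimate looks ahead. This damps an oscillation of frequency $\omega$ at a rate of order $\omega^2$. Strong convexity adds damping equal to the step-size $\sigma$.

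Switching between sketches also changes the inertia of the image variable. If the antisymmetric part of this change has size $(\sigma L)^{2q}$, it amplifies the oscillation at the rate $\omega(\sigma L)^{2q}$. Stability for every $\omega$ then requires $(\sigma L)^{4q}\lesssim\sigma$, which gives the exponent $4q/(4q-1)$. For an order that reads the same backwards, the antisymmetric part vanishes.

### 2.2. The Algorithm

We number the dyadic grids $1,\dots,r$ from coarse to fine. Let $Q_1,\dots,Q_r$ be the orthogonal projections onto the Haar bands, so that $Q_1+\dots+Q_i$ is block averaging on grid $i$ and $\sum_\ell Q_\ell=I$. The sketches of [13] with uniform weights are

$$S_i=Q_1+\dots+Q_i\quad(i<r),\qquad S_r=rI-\sum_{i<r}S_i=\sum_\ell \ell\,Q_\ell .$$

An *order* is a $T$-periodic sequence $(i_k)_{k\in\mathbb Z}$ in which each of $1,\dots,r$ occurs. It is *reversible* if there is an integer $n$ with $i_{n-k}=i_k$ for all $k$. The *age* of resolution $i$ at time $k$ is $a_i(k)=\min\{a\ge1:i_{k-a}=i\}$. For a sequence of images $x$, put

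$$(\mathcal Sx)^k=S_{i_k}\big(x^k-x^{k-a_{i_k}(k)}\big)+\frac1r\sum_iS_i\,x^{k-a_i(k)} .$$

Given $(x^0,y^0)$, set $(x^k,y^k)=(x^0,y^0)$ for $k<0$ and iterate

$$\begin{aligned}x^{k+1}&=\operatorname{prox}_{\sigma\mu^{-1}R}\big(x^k-\sigma\mu^{-1}(\mathcal SK^Ty)^k\big),\\ y^{k+1}&=(1+\sigma)^{-1}\big(y^k+\sigma K(\mathcal Sx)^k-\sigma b\big).\end{aligned}\tag{2}$$

This is Algorithm 2.1 of [13] with $p_i=1/r$ and prescribed indices. Each iteration applies only $KS_{i_k}$ and its adjoint, because the other terms are stored. We write $z=(\sqrt\mu\,x,y)$ and $z^*=(\sqrt\mu\,x^*,Kx^*-b)$, where $x^*$ solves (1).

Let $\bar a_i$ be the mean of $a_i$ over a period. We define the *leads* and the *lead matrix* by

$$s_i=r-\tfrac12-\bar a_i,\qquad \Sigma=\frac1r\sum_is_iS_i .$$

From now on $L\ge1$ is any upper bound for $\|K\|/\sqrt\mu$. The constants $c,C>0$ and those in $O(\cdot)$ depend only on the order, and may change from line to line. In particular, they do not depend on $K$ or on the image size.

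**Theorem 2.1.** Let $R=\frac\mu2\|\cdot\|^2$, and let the order be reversible with $\Sigma\succ0$. If $0<\sigma\le c/L$, then

$$\|z^k-z^*\|\le C\sigma^{-1}e^{-\sigma k/2}\,\|z^0-z^*\|. \tag{3}$$

Thus $O(L\log(L/\mathrm{tol}))$ iterations reduce the error by the factor $\mathrm{tol}$.

Section 4.1 gives such orders for every $r\ge3$. Theorem 2.1 is part of a classification, for which we define the convergence factors

$$\theta(K,\sigma)=\sup_{z^0}\limsup_{k\to\infty}\|x^k-x^*\|^{2/k},\qquad \theta^*(L)=\sup_K\inf_{\sigma>0}\theta(K,\sigma).$$

The last supremum runs over all image sizes and all $K$ with $\|K\|\le L\sqrt\mu$. Section 3.2 attaches to each order a *symmetry index* $q\in\{1,2,\dots,\infty\}$.

**Theorem 2.2.** Let $R=\frac\mu2\|\cdot\|^2$, and suppose that one of the following cases holds:

$$\gamma=\begin{cases}2&\text{if $\Sigma$ has a negative eigenvalue},\\ 4q/(4q-1)&\text{if $\Sigma\succ0$ and $q<\infty$},\\ 1&\text{if $\Sigma\succ0$ and $q=\infty$}.\end{cases}$$

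Then (3) holds for $0<\sigma\le cL^{-\gamma}$, and

$$cL^{-\gamma}\le1-\theta^*(L)\le CL^{-\gamma}.$$

Every reversible order has $q=\infty$.

**Remark 2.3.** Independent sampling cannot improve on the exponent $2$, whatever the probabilities and the step-size. Let $R=\frac\mu2\|\cdot\|^2$ and $\|K\|=L\sqrt\mu$. By unbiasedness, the mean error follows the unsketched iteration. On the top singular pair of $K$, each step rotates the mean error by $\arctan(\sigma L)$ and multiplies its squared norm by

$$\frac{1+\sigma^2L^2}{(1+\sigma)^2}\ge\frac{L^2}{1+L^2}.$$

Jensen's inequality transfers this lower bound to the mean squared error.

## 3. Convergence Analysis for Periodic Orders

Throughout this section $R=\frac\mu2\|\cdot\|^2$. We prove Theorem 2.2, and with it Theorem 2.1, by combining Lemma 3.3 with Propositions 3.4 and 3.6.

### 3.1. Normalization and Reduction to One Period

Let $A=\sigma K/\sqrt\mu$ and $H=A^TA$, and let $\varepsilon\ge\|A\|$. We treat $A$ and $\sigma$ as independent parameters. Define the shift $(Eu)^k=u^{k+1}$, the memory $(\mathcal M_iu)^k=u^{k-a_i(k)}$ and the extrapolation $W=I+r(E-I)$. Then

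$$((E-I)\mathcal M_iu)^k=\mathbb 1_{i_k=i}\,\big(u^k-u^{k-a_i(k)}\big),\qquad \mathcal S=\frac1rW\sum_iS_i\mathcal M_i. \tag{4}$$

The error $u^k=z^k-z^*$ satisfies $(\mathcal Tu)^k=0$ for $k\ge0$, where $\mathcal T=\mathcal D+\mathcal J$ and

$$\mathcal D=(1+\sigma)E-I,\qquad \mathcal J=\begin{pmatrix}0&\mathcal SA^T\\-A\mathcal S&0\end{pmatrix}=\frac1rW\sum_iB_i\mathcal M_i,\qquad B_i=\begin{pmatrix}0&S_iA^T\\-AS_i&0\end{pmatrix}.$$

As in Floquet theory, we restrict these operators to the space $\mathcal V_\lambda$ of complex sequences $u^k=e^{\lambda k}U^k$ with $T$-periodic $U$. We identify $u$ with $U$, and denote the mean of $U$ over a period by $\Pi u$. The restricted operators are entire in $\lambda$. Since $(\mathcal Sx)^k$ involves only $x^{k-T},\dots,x^k$, we have $\|\mathcal J\|\le C\varepsilon$ for $\operatorname{Re}\lambda\ge-1$.

The operator $\mathcal D$ is normal, with eigenvalues $(1+\sigma)e^\lambda\zeta-1$ for $\zeta^T=1$. For small $\lambda$ and $\sigma$ it has a bounded inverse on $\ker\Pi$. Let $\Gamma$ be this inverse composed with $I-\Pi$. For small $\varepsilon$, the Schur complement of $\mathcal T$ on the range of $\Pi$ is $e^{\lambda/2}F(\lambda)$, where

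$$F(\lambda)=\delta I+e^{-\lambda/2}\sum_{n\ge0}(-1)^n\,\Pi\mathcal J(\Gamma\mathcal J)^n\Pi,\qquad \delta=(1+\sigma)e^{\lambda/2}-e^{-\lambda/2}. \tag{5}$$

So $\mathcal T$ is invertible on $\mathcal V_\lambda$ exactly when $F(\lambda)$ is, and then $\|\mathcal T^{-1}\|\le C(1+\|F^{-1}\|)$.

For $\alpha\in\mathbb R^r$, let $\mathcal S[\alpha]=\frac1rW\sum_i\alpha_i\mathcal M_i$. Then $\mathcal S=\sum_\ell\mathcal S^\ell Q_\ell$ with $\mathcal S^\ell=\mathcal S[\alpha^\ell]$, where $\alpha^\ell_i$ is the eigenvalue of $S_i$ on band $\ell$. A dot denotes the derivative in $\lambda$. At $\lambda=\sigma=0$ we have

$$(\dot{\mathcal S}[\alpha]\mathbf 1)^k=\sum_i\big(\mathbb 1_{i_k=i}-\tfrac1r\big)a_i(k)\,\alpha_i ,$$

and we define the real numbers

$$c_j(\ell_0,\dots,\ell_j)=(-1)^{j-1}\,\Pi\,\mathcal S^{\ell_0}\,(\Gamma\mathcal S^{\ell_1})^2\cdots(\Gamma\mathcal S^{\ell_{j-1}})^2\,\Gamma\dot{\mathcal S}^{\ell_j}\mathbf 1 . \tag{6}$$

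They depend only on the order and satisfy $|c_j|\le C^j$. Put

$$\Phi_j(H)=\sum_{\ell_0,\dots,\ell_j}c_j(\ell_0,\dots,\ell_j)\,Q_{\ell_0}HQ_{\ell_1}H\cdots HQ_{\ell_j},\qquad \Phi(H)=\sum_{j\ge1}\Phi_j(H).$$

**Lemma 3.1.** For small $\lambda$, $\sigma$ and $\varepsilon$,

$$F(\lambda)=\begin{pmatrix}\delta I+\lambda\Psi_0&(I+\lambda\Psi_1)A^T\\-A(I+\lambda\Psi_2)&\delta I+\lambda A\Psi_3A^T\end{pmatrix},$$

where

$$\Psi_0=\Phi(H)+O(\varepsilon^2(|\lambda|+\sigma)),\qquad \Psi_1,\Psi_2=\Sigma+O(|\lambda|+\varepsilon^2),\qquad \Psi_3=O(1).$$

*Proof.* The term $n=0$ of (5) is determined by

$$e^{-\lambda/2}\Pi\mathcal S\Pi=e^{-\lambda/2}\big(1+r(e^\lambda-1)\big)\frac1r\sum_i\Pi\big(e^{-\lambda a_i}\big)S_i=I+\lambda\Sigma+O(|\lambda|^2).$$

At $\lambda=0$ the operator $\mathcal S$ fixes constant sequences, so $\Gamma\mathcal S\Pi=O(|\lambda|)$. Since $A$ and $A^T$ commute with $\Gamma$ and $\Pi$, every term with $n\ge1$ contains this factor, together with $n+1$ factors $A$ or $A^T$.

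Even $n$ contribute to the off-diagonal blocks and odd $n$ to the diagonal ones. The second block row starts with $A$, and the second block column ends with $A^T$. This gives $\Psi_1,\Psi_2,\Psi_3$.

The upper left block of the term $n=2j-1$ is

$$(-1)^{j-1}\,\Pi\mathcal SH(\Gamma\mathcal S\Gamma\mathcal SH)^{j-1}\Gamma\mathcal S\Pi .$$

After division by $\lambda$, it is analytic in $(\lambda,\sigma)$, is bounded by $(C\varepsilon^2)^j$, and equals $\Phi_j(H)$ at the origin. This gives $\Psi_0$. ∎

### 3.2. The Symmetry Index and Time Reversal

Let $\hat c_j(\ell_0,\dots,\ell_j)=c_j(\ell_0,\dots,\ell_j)-c_j(\ell_j,\dots,\ell_0)$, and abbreviate the inner indices by $\boldsymbol\ell$. The *symmetry index* $q$ is the least $j$ for which

$$\hat c_j(\ell_0,\boldsymbol\ell,\ell_j)-\hat c_j(1,\boldsymbol\ell,\ell_j)-\hat c_j(\ell_0,\boldsymbol\ell,1)+\hat c_j(1,\boldsymbol\ell,1) \tag{7}$$

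is nonzero for some choice of indices. If there is no such $j$, then $q=\infty$ and we read $\varepsilon^{2q}$ as $0$.

**Lemma 3.2.**

(a) For $j<q$, the compression of $\Phi_j(H)$ to $\ker H$ is symmetric. For small $\varepsilon$ and all complex $x$,

$$|\langle(\Phi(H)-\Phi(H)^T)x,x\rangle|\le C\|x\|\big(\|Hx\|+\varepsilon^{2q}\|x\|\big).$$

(b) If $q<\infty$, then for some image size there is $H_0\succeq0$ with $\|H_0\|=1$ such that the compression of $\Phi_q(H_0)$ to $\ker H_0$ is not symmetric.

*Proof.* (a) For $j<q$, the function $\hat c_j$ is the sum of a function independent of $\ell_0$ and one independent of $\ell_j$. Since $\sum_\ell Q_\ell=I$, we get $\Phi_j-\Phi_j^T=HX_j+Y_jH$ with $\|X_j\|,\|Y_j\|\le C^j\varepsilon^{2j-2}$. The terms with $j\ge q$ sum to $O(\varepsilon^{2q})$.

(b) Fix indices at which (7) is nonzero for $j=q$. Choose orthonormal images $f_0,\dots,f_q,f_0',f_q'$, with $f_t$ in band $\ell_t$ and $f_0',f_q'$ in band $1$. Let $g_0=f_0+f_0'$, $g_q=f_q+f_q'$, and $g_t=f_t$ otherwise. For $h_1,\dots,h_q>0$, put

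$$H=\sum_{t=1}^qh_t\,(g_{t-1}+g_t)(g_{t-1}+g_t)^T,\qquad v'=f_0-f_0',\qquad v=f_q-f_q'.$$

Then $v,v'\in\ker H$. In the list $v',\,g_0+g_1,\,\dots,\,g_{q-1}+g_q,\,v$, two distinct entries have a nonzero product $\langle\cdot,Q_\ell\,\cdot\rangle$ only if they are neighbours. The successive neighbour products are

$$\mathbb 1_{\ell=\ell_0}-\mathbb 1_{\ell=1},\quad \mathbb 1_{\ell=\ell_1},\ \dots,\ \mathbb 1_{\ell=\ell_{q-1}},\quad \mathbb 1_{\ell=\ell_q}-\mathbb 1_{\ell=1}.$$

Hence the coefficient of $h_1\cdots h_q$ in the polynomial $\langle v',(\Phi_q(H)-\Phi_q(H)^T)v\rangle$ is (7). The polynomial is therefore nonzero at some positive $h$, and we normalize the resulting $H$. ∎

The next lemma is the reciprocity law behind Theorem 2.1.

**Lemma 3.3.** A reversible order has $q=\infty$.

*Proof.* Let $i_{n-k}=i_k$ and $J=\operatorname{diag}(I,-I)$. For $u,u'\in\mathcal V_\lambda$, define

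$$[u',u]=\frac1T\sum_{k\bmod T}(u'^{\,n-k})^TJu^k .$$

The summand is $T$-periodic, so this is a symmetric bilinear form. The shift $E$ is symmetric for this form. So is $B_i$, because $JB_i$ is a symmetric matrix.

By (4), with $k^-=k-a_i(k)$ the preceding visit to $i$,

$$[u',(E-I)\mathcal M_iu]=\frac1T\sum_{k:\,i_k=i}\Big((u'^{\,n-k})^TJu^k-(u'^{\,n-k})^TJu^{k^-}\Big).$$

The reflection $k\mapsto n-k$ permutes the visits to $i$. It sends the pair of consecutive visits $(k^-,k)$ to the pair of consecutive visits $(n-k,n-k^-)$. Reindexing by this reflection exchanges $u$ and $u'$ in both sums. Thus $(E-I)\mathcal M_i$ is symmetric as well.

For small $\lambda$ the operator $W$ is invertible on $\mathcal V_\lambda$, and it follows that

$$(E-I)W^{-1}\mathcal T=(E-I)W^{-1}\mathcal D+\frac1r\sum_iB_i(E-I)\mathcal M_i$$

is symmetric.

Given a vector $v$, let $u\in\mathcal V_\lambda$ satisfy $\Pi u=v$ and $(I-\Pi)\mathcal Tu=0$. Then $(\mathcal Tu)^k=e^{\lambda(k+1/2)}F(\lambda)v$. If $u'$ corresponds to $v'$ in the same way, then

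$$[u',(E-I)W^{-1}\mathcal Tu]=\frac{(e^\lambda-1)\,e^{\lambda(n+1/2)}}{1+r(e^\lambda-1)}\;v'^TJF(\lambda)v .$$

So $JF(\lambda)$, and hence $\Psi_0$, equals its transpose for small $\lambda\ne0$. Letting $\lambda,\sigma\to0$ shows that $\Phi(H)$ is symmetric for all small $H\succeq0$. By homogeneity every $\Phi_j(H)$ is symmetric. Lemma 3.2(b) now gives $q=\infty$. ∎

### 3.3. Range of Admissible Step-Sizes

**Proposition 3.4.** In each case of Theorem 2.2, the estimate (3) holds for $0<\sigma\le cL^{-\gamma}$.

In this subsection $\varepsilon=\sigma L$. The step-size condition gives $\sigma\le\varepsilon\le c$. It also gives $\varepsilon^2\le c\sigma$ if $\gamma=2$, and $\varepsilon^{4q}\le c\sigma$ otherwise.

**Lemma 3.5.** Under these conditions, $\|\mathcal T^{-1}\|\le C/\sigma$ on $\mathcal V_\lambda$ whenever $\operatorname{Re}\lambda\ge-\sigma/2$ and $|\operatorname{Im}\lambda|\le\pi/T$.

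*Proof.* Fix a large constant $C_1$ and then take $c$ small. If $|\lambda|\ge C_1\varepsilon$, every eigenvalue of $\mathcal D$ has modulus at least $\|\mathcal J\|+\varepsilon$. Hence $\|\mathcal T^{-1}\|\le1/\varepsilon\le1/\sigma$.

It remains to bound $F^{-1}$ for $|\lambda|\le C_1\varepsilon$. Put

$$\rho=\operatorname{Re}\lambda+\sigma,\qquad \omega=\operatorname{Im}\lambda,\qquad \nu=\rho+|\omega| .$$

Then $\rho\ge\max(\sigma/2,|\operatorname{Re}\lambda|)$, $\nu\le C\varepsilon$ and $\nu^2\le C(\rho+\omega^2)$. Taylor expansion gives

$$\begin{aligned}\delta I+\lambda\Psi_0&=\rho I+\mathrm i\omega(I+\Phi(H))+O(\varepsilon(\rho+\omega^2)),\\ \operatorname{Re}\delta&=\cos\tfrac\omega2\,\Big(2\sinh\tfrac{\operatorname{Re}\lambda}2+\sigma e^{\operatorname{Re}\lambda/2}\Big)=\rho\,(1+O(\varepsilon)).\end{aligned}\tag{8}$$

Let $z=(x,y)$ be any complex vector and let $f=Fz$, so that $\|f\|\le C\|z\|$. The first row of Lemma 3.1, and then the second row multiplied by $A^T$, give

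$$\|A^Ty\|\le C(\nu\|x\|+\|f\|),\qquad \|Hx\|\le C\varepsilon(\nu\|x\|+\|f\|). \tag{9}$$

Take the Hermitian product of the second row with $y$, and of the first row with

$$x'=\big((I+\lambda\Psi_1)^*\big)^{-1}(I+\lambda\Psi_2)x=x+2\mathrm i\omega\Sigma x+O(\varepsilon\nu\|x\|).$$

The off-diagonal blocks contribute $\langle y,A(I+\lambda\Psi_2)x\rangle$ and minus its conjugate. They cancel when we add real parts.

By (8), the upper diagonal block contributes

$$\rho\|x\|^2+2\omega^2\langle\Sigma x,x\rangle+\operatorname{Re}\langle\mathrm i\omega\Phi(H)x,x\rangle+O(\varepsilon(\rho+\omega^2))\|x\|^2 .$$

The third term involves only $\Phi-\Phi^T$, so Lemma 3.2(a) bounds it. The lower diagonal block contributes $\rho(1+O(\varepsilon))\|y\|^2+O(\varepsilon\|A^Ty\|^2)$. Using (9), we obtain

$$\rho\|z\|^2+2\omega^2\langle\Sigma x,x\rangle\le C\varepsilon\big(\rho\|z\|^2+\omega^2\|x\|^2\big)+C|\omega|\varepsilon^{2q}\|x\|^2+C\|f\|\|z\| .$$

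If $\gamma=2$, every term containing $\omega$ is $O(\varepsilon^2\|x\|^2)$, and $\varepsilon^2\le2c\rho$. Otherwise $\Sigma\succ0$, and we use

$$C|\omega|\varepsilon^{2q}\le\lambda_{\min}(\Sigma)\,\omega^2+C'\varepsilon^{4q},\qquad \varepsilon^{4q}\le2c\rho .$$

In both cases a small $c$ leaves $\rho\|z\|\le C\|f\|$. Since $\rho\ge\sigma/2$, the claim follows. ∎

*Proof of Proposition 3.4.* Let $\tilde u^k=u^k$ for $k\ge0$ and $\tilde u^k=0$ for $k<0$. Then $g=\mathcal T\tilde u$ is supported in $-1\le k<T$ and has size $O(\|u^0\|)$. For large $\operatorname{Re}\lambda$, the series

$$\hat u_\lambda^k=\sum_{j\in\mathbb Z}e^{-\lambda jT}\,\tilde u^{k+jT}$$

converges and belongs to $\mathcal V_\lambda$. It equals $\mathcal T^{-1}\hat g_\lambda$, where $\hat g_\lambda$ is defined likewise. The mean of $\hat u_\lambda^k$ over a vertical segment of length $2\pi/T$ is $\tilde u^k$.

The function $\lambda\mapsto(\mathcal T^{-1}\hat g_\lambda)^k$ has period $2\pi\mathrm i/T$. By Lemma 3.5 it is analytic for $\operatorname{Re}\lambda\ge-\sigma/2$. Move the segment to $\operatorname{Re}\lambda=-\sigma/2$, where the integrand is at most $C\sigma^{-1}e^{-\sigma k/2}\|u^0\|$. ∎

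### 3.4. Optimality of the Step-Sizes

**Proposition 3.6.** In each case of Theorem 2.2 and for all large $L$, there is one operator $K$ with $\|K\|\le L\sqrt\mu$ such that $\theta(K,\sigma)\ge1-CL^{-\gamma}$ for every $\sigma>0$.

The dual error is a stable linear filter of the primal error. Exponential growth of $u^k$ along a subsequence therefore implies $\theta>1$. The next lemma shows that an unstable mode is excited even though the memory starts from a single point.

**Lemma 3.7.** Let $\sigma,\varepsilon,\lambda$ be small, with $\det F(\lambda)=0$ and $\operatorname{Re}\lambda>0$. Then $\theta(K,\sigma')>1$ for all $\sigma'$ near $\sigma$.

*Proof.* Let $\mathcal U$ be the map that advances the window $(u^{-T},\dots,u^0)$ by one period. It has the eigenvalue $e^{\lambda T}$. An eigenvalue near $1$ and outside the unit disc persists for $\sigma'$ near $\sigma$.

For $\sigma=0$ and $A=0$, the map $\mathcal U$ is a projection $\mathcal U_0$ onto the constant windows. The Riesz projection $\mathcal P$ of $\mathcal U$ for the disc $|\zeta-1|<1/2$ is close to $\mathcal U_0$, so it maps the constant windows onto its range. Hence $\mathcal P$ sends some constant window to an unstable eigenvector. The real or imaginary part of that window is an initial error that grows exponentially. ∎

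*Proof of Proposition 3.6.* We treat three ranges of step-sizes. Let $C_2$ be a large constant.

*Small steps, $\sigma\le C_2L^{-\gamma}$.* For $K=0$ we have $\theta=(1+\sigma)^{-2}\ge1-2C_2L^{-\gamma}$.

*Large steps, $\sigma\ge20/L$.* Let $L\ge20$ and $K=L\sqrt\mu\,f^T$, with $f$ a unit image in band $1$. Every sketch fixes $f$. Combining the primal and dual errors into one complex number $w$ gives

$$w^{k+1}=\frac{w^k}{1+\sigma}+\mathrm i t\,(\mathcal S^1w)^k,\qquad t=\frac{\sigma L}{1+\sigma}\ge10 .$$

If $w^0=1$, then $|w^1|\ge10$. If $|w^k|\ge4\max_{j<k}|w^j|$, then $|(\mathcal S^1w)^k|\ge|w^k|/2$, and so $|w^{k+1}|\ge4|w^k|$. Thus $\theta>1$.

*Intermediate steps, $C_2L^{-\gamma}\le\sigma\le20/L$.* This range is empty for $\gamma=1$. Otherwise $\sigma$ is small, and for each such $\sigma$ we construct an operator to which Lemma 3.7 applies.

(i) Let $\gamma=2$. Choose a unit image $f$ in a band on which $\Sigma f=-\varsigma f$ with $\varsigma>0$. Take $A=\varepsilon f^T$ with $\varepsilon^2=2\sigma/\varsigma$, so that $\varepsilon\le\sigma L$. On the invariant space $\mathbb Cf\times\mathbb C$, the blocks of $F$ are scalars. For $\lambda=\mathrm i\varepsilon+\varepsilon^2\tau$ with bounded $\tau$, Lemma 3.1 gives

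$$\det F=(\lambda+\sigma)^2+\varepsilon^2(1-2\varsigma\lambda)+O(\varepsilon^4)=2\mathrm i\varepsilon^3\big(\tau-\varsigma/2+O(\varepsilon)\big).$$

By Rouché's theorem there is a zero with $\operatorname{Re}\tau>0$.

(ii) Let $\gamma=4q/(4q-1)$. We tune the slow modes to a common frequency, so that an antisymmetric perturbation destabilizes them. This is the mechanism of Merkin's theorem in mechanics [8].

Take $H_0$ from Lemma 3.2(b) and let $V=\ker H_0$. The compression of $\Phi(\varepsilon^2H_0)$ to $V$ has the form

$$G=G_s+\varepsilon^{2q}G_a+O(\varepsilon^{2q+2}),$$

where $G_s=O(\varepsilon^2)$ is symmetric and $G_a\ne0$ is a fixed antisymmetric matrix. For a large constant $N$, set

$$\kappa=\sqrt\sigma,\qquad \varepsilon^{2q}=N\kappa,\qquad A=\varepsilon H_0^{1/2}\oplus\kappa(I+G_s)^{1/2}\quad\text{on }V^\perp\oplus V .$$

For large $L$, the number $\varepsilon$ is small and $\kappa\le\varepsilon^2$. Also $\|A\|=\varepsilon\le\sigma L$ once $C_2^{4q-1}\ge N^2$.

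Let $\lambda=\mathrm i\kappa+\kappa\varepsilon^{2q}\tau$ with bounded $\tau$. By Lemma 3.1, the block of $F$ on $V^\perp\times V^\perp$ has an inverse of size $O(1/\varepsilon)$. The blocks coupling it to $V\times V$ are $O(\kappa\varepsilon)$. Eliminating it leaves

$$\begin{pmatrix}\lambda(I+G)&\kappa(I+G_s)^{1/2}\\-\kappa(I+G_s)^{1/2}&\lambda I\end{pmatrix}+O(\kappa^2).$$

Eliminating the dual variable then leaves

$$\lambda(I+G)+\frac{\kappa^2}\lambda(I+G_s)+O(\kappa^2)=\kappa\varepsilon^{2q}\big(2\tau I+\mathrm iG_a+O(\varepsilon^2+1/N)\big),$$

with constants independent of $N$. The Hermitian matrix $\mathrm iG_a$ is nonzero and has trace zero, so it has a negative eigenvalue. For large $N$ and small $\varepsilon$, Rouché's theorem applied to the determinant gives a zero with $\operatorname{Re}\tau>0$.

*One operator for all steps.* By Lemma 3.7 and compactness, finitely many of these operators give $\theta>1$ on the whole intermediate range. Place them on disjoint tiles of a larger image, together with the operators for the other two ranges. The sketches act tile by tile, so the direct sum has the required property. ∎

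*Proof of Theorem 2.2.* Proposition 3.4 gives $\theta\le e^{-\sigma}$ for $\sigma=cL^{-\gamma}$. Proposition 3.6 gives the opposite bound for large $L$, and for bounded $L$ that bound is trivial. The last assertion is Lemma 3.3. ∎

## 4. Examples

If the gaps between consecutive visits to $i$ in one period are $g_1,g_2,\dots$, then $\bar a_i=\frac12+\frac1{2T}\sum_jg_j^2$.

### 4.1. Back-and-Forth Sweeps

Let $r\ge3$, and repeat a permutation of the resolutions followed by its reverse. This order is reversible. The resolution in position $j$ has gaps $2j-1$ and $2r+1-2j$, so its lead is

$$\frac{(2j-1)(2r+1-2j)}{2r}-1 .$$

This equals $-1/(2r)$ at the two ends and is at least $1/2$ elsewhere.

Recall that $S_r\succeq I$ and $0\preceq S_i\preceq I$ for $i<r$. If the full resolution is not at an end, then $r\Sigma\succeq(\frac12-\frac1r)I\succ0$, and $\gamma=1$. If it is at an end, then $\Sigma Q_r=-Q_r/(2r)$, and $\gamma=2$.

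### 4.2. The Cyclic Order

Let $r\ge3$ and $i_k\equiv k\pmod r$. All leads equal $(r-2)/2>0$. Formula (6) becomes

$$c_1(\ell,\ell')=\frac1r\sum_{i,j}\alpha_i^\ell\,\alpha_j^{\ell'}\,\psi(i-j),$$

where $\psi$ is $r$-periodic, has mean zero, and satisfies

$$\psi(k+1)-\psi(k)=(r-1)\mathbb 1_{k=0}-\frac kr-\frac{r-1}{2r},\qquad 0\le k<r .$$

Since $\alpha^1=(1,\dots,1)$, the coefficient $c_1$ vanishes when either argument is $1$. At $(\ell_0,\ell_1)=(r,r-1)$, expression (7) therefore equals

$$\psi(1)-\psi(-1)=\frac{(r-1)(r-2)}r\ne0 .$$

So $q=1$ and $\gamma=4/3$.

### 4.3. An Order with Exponent 8/7

Let $r=3$ and $(i_0,\dots,i_7)=(1,3,3,2,1,2,2,3)$. The leads are $(0,\frac18,\frac18)$, so $\Sigma\succ0$.

For $j\le2$ and a fixed inner index, (6) is a bilinear form in the two outer weight vectors. The vanishing of (7) means that this form is symmetric on the vectors with sum zero. These are spanned by $\alpha=(0,-1,1)$ and $\beta=(-2,1,1)$.

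A shift by four steps exchanges the labels $2$ and $3$, which negates $\alpha$ and fixes $\beta$. For $j=1$ both cross terms therefore vanish, and $q\ge2$.

For $j=2$, take the inner index $3$. The sequence $\Gamma\mathcal S^3Y$ depends only on the pair $(Y^7-Y^2,\,Y^1-Y^2)$. In these coordinates, direct evaluation gives the following.

- The operator $\Gamma\mathcal S^3$ acts by the matrix $\frac18\begin{pmatrix}-10&-21\\18&-23\end{pmatrix}$.
- The sequences $\Gamma\dot{\mathcal S}[\alpha]\mathbf 1$ and $\Gamma\dot{\mathcal S}[\beta]\mathbf 1$ have the pairs $-\frac13(19,7)$ and $\frac1{12}(7,-11)$.
- The functionals $\Pi\mathcal S[\alpha]\Gamma\mathcal S^3$ and $\Pi\mathcal S[\beta]\Gamma\mathcal S^3$ are $\frac1{192}(48,88)$ and $\frac1{192}(-116,102)$.

The two cross terms are $57554/4608$ and $-10270/4608$. They differ, so $q=2$ and $\gamma=8/7$.

## 5. Non-smooth Regularization

We return to a general $\mu$-strongly convex $R$, for instance total variation with non-negativity and a quadratic term. Acceleration now requires equal leads.

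**Theorem 5.1.**

(a) Suppose that all leads equal the same $s>0$. Then for every $R$ and $0<\sigma\le cL^{-4/3}$,

$$\|z^k-z^*\|\le C\sigma^{-1}e^{-c\sigma k}\|z^0-z^*\| .$$

(b) Suppose that the leads are unequal, or equal and negative. Then for all large $L$ there are an operator $K$ with $\|K\|\le L\sqrt\mu$ and a regularizer $R$ such that $\theta\ge1-CL^{-2}$ for every step-size.

*Proof.* (a) Let $\varepsilon=\sigma L$, and let $B=\frac1r\sum_iB_i$, which is skew-symmetric. Write $v^k=u^{k+1}-u^k$, $w^k=v^k-v^{k-1}$ and

$$p^k=Bu^k+n^k,\qquad n^k=\sum_i\big(\mathbb 1_{i_k=i}-\tfrac1r\big)B_i\big(u^k-u^{k-a_i(k)}\big).$$

Let $h(z)=R(x)+\frac12\|y\|^2+\langle b,y\rangle$ and

$$\varphi(u)=\sigma h(z^*+u)-\sigma h(z^*)+\langle Bz^*,u\rangle .$$

The function $\varphi$ is $\sigma$-strongly convex with minimum $\varphi(0)=0$. Iteration (2) says that $-v^k-p^k\in\partial\varphi(u^{k+1})$. Hence, for $k\ge1$,

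$$\langle v^k+p^k,u^{k+1}\rangle\le-\sigma\|u^{k+1}\|^2, \tag{10}$$

$$\langle w^k+p^k-p^{k-1},v^k\rangle\le\langle v^k+p^k,v^k\rangle+\varphi(u^{k+1})-\varphi(u^k)\le0 . \tag{11}$$

Fix $1\le m\le N$. All sums run over $m\le k\le N$, and $|u|,|v|,|w|$ denote the corresponding $\ell^2$ norms of $u^{k+1},v^k,w^k$. Let $\eta_0$ be the $\ell^2$ norm of $v^{m-T-1},\dots,v^{m-1}$, and put

$$\eta=\varepsilon|v|+\eta_0,\qquad \beta=\|u^m\|+\|u^{N+1}\| .$$

The $\ell^2$ norm of $n^{m-1},\dots,n^N$ is at most $C\eta$.

*Step 1: the increments vary slowly.* Let $X\le0$ be the sum of the left side of (11). By skew-symmetry and summation by parts,

$$\begin{aligned}X={}&\tfrac12\big(|w|^2+\|v^N\|^2-\|v^{m-1}\|^2\big)-\sum\langle Bw^k,v^k\rangle-\sum\langle n^{k-1},w^k\rangle\\&+\langle n^N,v^N\rangle-\langle n^{m-1},v^{m-1}\rangle\\ \ge{}&\tfrac14\big(|w|^2+\|v^N\|^2\big)-C\eta^2 .\end{aligned}$$

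Thus $|w|+\|v^N\|\le C\eta$ and $|X|\le C\eta^2$.

Convexity also gives $\varphi(u^{k+1})\le-\langle v^k-Bv^k+n^k,u^{k+1}\rangle$ for $k\ge0$. So $\varphi(u^m)+\varphi(u^{N+1})\le C\eta\beta$, and summing (11) yields

$$\Big|\sum\langle v^k+p^k,v^k\rangle\Big|\le C\eta(\eta+\beta). \tag{12}$$

*Step 2: the estimator looks ahead.* The periodic operators

$$C_k=\sum_i\big(\mathbb 1_{i_k=i}-\tfrac1r\big)a_i(k)B_i$$

have mean $(s+\frac12)B$, because the gaps of each resolution sum to $T$. Hence $C_k=(s+\frac12)B+U_{k+1}-U_k$ with periodic $U_k=O(\varepsilon)$. With $\bar u^k=u^k+(s+\frac12)v^k$, we get

$$p^k=B\bar u^k+\big(U_{k+1}v^k-U_kv^{k-1}\big)+\varrho^k .$$

Here $\varrho^k$ is a combination of $w^{k-T+1},\dots,w^k$ with coefficients $O(\varepsilon)$, so its $\ell^2$ norm is at most $C\varepsilon\eta$. The first term is orthogonal to $\bar u^k$. Summing the second by parts gives

$$\Big|\sum\langle p^k,\bar u^k\rangle\Big|\le C\eta\big(\eta+\beta+|v|+\varepsilon|u|\big). \tag{13}$$

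*Step 3: decay.* We have $\bar u^k=u^{k+1}+(s-\frac12)v^k$ and

$$\sum\langle v^k,\bar u^k\rangle=\tfrac12\|u^{N+1}\|^2-\tfrac12\|u^m\|^2+s|v|^2 .$$

Combining (10), (12) and (13) gives

$$\tfrac12\|u^{N+1}\|^2+s|v|^2+\sigma|u|^2\le\tfrac12\|u^m\|^2+C\eta\big(\eta+\beta+|v|+\varepsilon|u|\big).$$

By Young's inequality,

$$|v|^2+\sigma|u|^2\le C\|u^m\|^2+C(1+\varepsilon^2/\sigma)\big(\varepsilon^2|v|^2+\eta_0^2\big).$$

Since $\varepsilon^4/\sigma=\sigma^3L^4\le c^3$, the term in $|v|^2$ on the right can be absorbed.

Let $N\to\infty$. The tails $V_m=\sum_{k\ge m}(\|v^k\|^2+\sigma\|u^{k+1}\|^2)$ are finite and satisfy

$$V_m\le\frac C\sigma\big(\sigma\|u^m\|^2+\eta_0^2\big)\le\frac C\sigma\,\big(V_{m-T-1}-V_m\big).$$

Also $V_1\le C\|u^0\|^2/\sigma$, because $\|u^1\|\le2\|u^0\|$. Hence $V_m\le C\sigma^{-1}e^{-c\sigma m}\|u^0\|^2$, which proves (a).

(b) The $S_i$ are linearly independent, so $\Sigma$ is not a non-negative multiple of $I$. There are therefore images $f,g$ with $\|f\|=\langle g,f\rangle=1$ and $\langle g,\Sigma f\rangle<0$.

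Let $R$ be $\frac\mu2\|\cdot\|^2$ plus the indicator function of $\mathbb Rf$, and let $K$ be a multiple of $g^T$. On $\mathbb Rf$, iteration (2) is the scalar $L_2$ iteration with sketches $\langle g,S_if\rangle$. These have mean $1$ and lead matrix $\langle g,\Sigma f\rangle<0$. Case (i) in the proof of Proposition 3.6 uses only these two properties, and the rest of that proof is unchanged. ∎

The cyclic order satisfies (a), and by Section 4.2 the exponent $4/3$ is sharp for it.

**Remark 5.2.** For every $r\ge3$, one order satisfies both Theorem 2.1 and Theorem 5.1(a). Label the unit intervals of the real line cyclically by $1,\dots,r$, and record the labels crossed by a unit-speed zigzag path. Let the path rise from $0$, pass through $r$ maxima with distinct residues modulo $r$ and $r-1$ minima with distinct nonzero residues, and descend to a multiple of $r$. Then retrace it and repeat.

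This order is reversible, and each residue occurs twice per period as a maximum and twice as a minimum. If every monotone run has length at least $r$, all labels have the same gaps. Their common lead tends to $(r-2)/2>0$ as the runs grow.

## 6. Discussion

The results concern the power of $L$ for a fixed order. The constants have not been optimized, and we report no numerical experiments. Theorem 2.1 brings ImaSk to the same power of $L$ as PDHG, but it does not compare their running times.

Three questions are left open.

- Theorem 2.2 excludes singular $\Sigma\succeq0$, and Theorem 5.1 excludes $\Sigma=0$. The cyclic order with two resolutions is such a case.
- The indices $q=1,2,\infty$ occur. We do not know whether every integer does.
- For general strongly convex regularizers, the best exponent over all periodic orders lies between $1$ and $4/3$. We have not determined it.

## 7. Conclusion

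With $L_2$ regularization, the speed of ImaSk under a periodic order is determined by the mean age of its memory and by its symmetry index, outside one borderline case. Independent sampling gives the exponent $2$. Sweeping back and forth, with the full resolution away from the turning points, gives the optimal exponent $1$ at the same cost per iteration.
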